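# Scheduling Unrelated Machines with Machine-Dependent Weights by Determinantal Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of total weighted completion time on unrelated parallel machines when all jobs are available at time 0 and the weight of a job, like its processing time, may depend on the machine. We give a deterministic 1.3115-approximation algorithm. The best published guarantees are 1.387 for this model and $1.3168+\varepsilon$ for the special case of machine-independent weights. We round a time-indexed linear program. Each machine makes offers to jobs according to a determinantal distribution, which correlates two jobs the more negatively the more they overlap in the LP solution. The random assignment does not use the weights, preserves the LP probabilities, and loses in expectation a factor of at most $80/61$ on every single machine. The analysis needs no computer.

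**Key words.** approximation algorithm, dependent rounding, determinantal distribution, LP relaxation, scheduling

**AMS subject classifications.** 90B35, 90C27, 68W25, 68W20

## 1. Introduction

A fractional assignment of jobs to machines is easily rounded if every job chooses its machine independently. The drawback is that jobs competing for the same time on a machine often end up there together. The known remedies collect similar jobs in groups and discourage collisions inside each group. In this paper we dispense with groups and let the geometry of the fractional schedule determine the correlations.

The model is as follows. There are $m$ machines and a set $J$ of $n$ jobs, all available at time 0. On machine $i$, job $j$ has a positive integral processing time $p_{ij}$ and a rational weight $w_{ij}\ge0$. A schedule runs each job without interruption on one machine, and jobs on the same machine must not overlap. If $j$ completes at time $C_j$ on machine $i$, it costs $w_{ij}C_j$. We minimize the total cost and write $\mathrm R\,||\sum w_{ij}C_j$ for this problem. The special case $w_{ij}=w_j$ is the APX-hard problem $\mathrm R\,||\sum w_jC_j$ [6]. Once the jobs are assigned, it is optimal to sequence each machine by Smith's rule, that is, by non-increasing $w_{ij}/p_{ij}$ [17].

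Schulz and Skutella [15] showed that independent rounding of a time-indexed LP has performance guarantee $3/2+\varepsilon$; see also Chudak [2] and Skutella [16]. Bansal, Srinivasan, and Svensson [1] were the first to get below $3/2$, by enforcing strong negative correlation within groups. Further progress is due to Li [12], Im and Shadloo (1.488) [9], Im and Li (1.45) [8], and Harris (1.398) [4]. Harris, Li, Raju, and Valieva [5] obtain 1.387, a value computed numerically. All of these results allow machine-dependent weights. Li's $(1.36+\varepsilon)$-approximation [13] does not, since it partitions the jobs globally by weight. Neither does its computer-assisted improvement to $1.3168+\varepsilon$ by Tong and Xu [18].

Our main result, Theorem 5.1, is a deterministic $(80/61+\varepsilon)$-approximation algorithm for $\mathrm R\,||\sum w_{ij}C_j$. Note that $80/61<1.3115$.

| Model | Independent rounding | Best published | This paper |
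|---|---|---|---|
| $\mathrm R\,\Vert\sum w_{ij}C_j$ | $3/2+\varepsilon$ | 1.387 [5] | 1.3115 |
| $\mathrm R\,\Vert\sum w_jC_j$ | $3/2+\varepsilon$ | $1.3168+\varepsilon$ [18] | 1.3115 |

*Table 1.1. Performance guarantees in the absence of release dates.*

The underlying rounding result, Theorem 3.3, retains several features of independent rounding. It ignores the weights, its bound holds machine by machine, and it needs only the LP of [15] with one family of constraints exchanged. We do not improve the guarantee for instances with release dates, where Im and Li [7] lowered the $2+\varepsilon$ of [15] to 1.8786.

Several ingredients are borrowed. Repeated rounds of offers were introduced to this problem by Im and Shadloo [9], building on the contention resolution of Feige and Vondrák [3]. Negatively correlated exponential clocks are used by Harris [4], and our constant $\gamma=(e-1)/(e+1)$ is the one he obtains within a full group of infinitesimal fractions. The reduction to prefixes of the Smith order appears in [1]. Tangent bounds for the quadratic saving on a normalized prefix are also used in [18]. What is new is that the offers come from a determinantal distribution whose kernel measures overlap in time. The saving then becomes a squared norm, which can be compared with the LP cost in closed form.

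Section 2 describes the algorithm and its correlation properties, and Section 3 bounds its expected cost. Section 4 removes the randomness, Section 5 makes the running time polynomial, and Section 6 lists open questions.

## 2. Rounding with Determinantal Offers

A *fractional schedule* consists of non-negative step functions $y_{ij}$ on $[0,\infty)$ with bounded support. The value $y_{ij}(t)$ is the share of machine $i$ devoted to job $j$ at time $t$. With $x_{ij}:=\frac1{p_{ij}}\int y_{ij}(t)\,dt$, we require

$$\sum_i x_{ij}=1\quad\text{for all }j,\tag{2.1}$$

$$\sum_j y_{ij}(t)\le1\quad\text{for all }i,t,\tag{2.2}$$

$$y_{ij}(t)\le x_{ij}\quad\text{for all }i,j,t.\tag{2.3}$$

Its cost is $Z:=\sum_iZ_i$, where

$$Z_i:=\sum_j w_{ij}\Big(\frac1{p_{ij}}\int t\,y_{ij}(t)\,dt+\frac{x_{ij}p_{ij}}2\Big).$$

The indicator functions of the processing intervals of a feasible schedule form a fractional schedule of the same cost. Minimizing $Z$ over functions that are constant on unit intervals is therefore an LP relaxation, which we call (LP). It is the relaxation of [15], with (2.3) in place of the constraint that bounds a completion time from below by the processing time.

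We use the following fact; see Lyons [14] or Kulesza and Taskar [11]. *For every real symmetric matrix $K$ with $0\preceq K\preceq I$ there is a random subset $P$ of its index set such that $\Pr[A\subseteq P]=\det K_A$ for all $A$.* Here $K_A$ is the principal submatrix on $A$, and $P$ is called *determinantal with kernel $K$*. In particular, $\Pr[j\in P]=K_{jj}$, and the events $j\in P$ and $k\in P$ have covariance $-K_{jk}^2$ for $j\ne k$.

Whenever a machine $i$ is fixed, we omit its index. Let $J_i:=\{j:x_{ij}>0\}$ and define

$$K_{jk}:=\frac{\int y_j(t)y_k(t)\,dt}{\sqrt{x_jp_j\,x_kp_k}},\qquad g_j:=K_{jj},\qquad a_j:=1-e^{-x_j}\qquad(j,k\in J_i).$$

**Lemma 2.1.** *We have $0\preceq K\preceq I$ and $0<g_j\le x_j$.*

*Proof.* For a real vector $v$, the Cauchy–Schwarz inequality and (2.2) give

$$0\le v^{\mathsf T}Kv=\int\Big(\sum_j\frac{v_jy_j}{\sqrt{x_jp_j}}\Big)^2\le\int\Big(\sum_jy_j\Big)\Big(\sum_j\frac{v_j^2y_j}{x_jp_j}\Big)\le\sum_jv_j^2 .$$

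By (2.3), $0<\int y_j^2\le x_j^2p_j$, which is the second claim. ∎

**Algorithm DETERMINANTAL ROUNDING**

The input is a fractional schedule. All draws below are independent.

1. Every machine $i$ does the following in rounds $r=0,1,2,\dots$
   - It draws a determinantal set $P_{ir}\subseteq J_i$ with its kernel $K$.
   - If $g_j\ge a_j$, it makes an offer to $j$ with probability $a_j/g_j$ when $j\in P_{ir}$, and never otherwise.
   - If $g_j<a_j$, it always makes an offer to $j$ when $j\in P_{ir}$, and otherwise does so with probability $(a_j-g_j)/(1-g_j)$.
   - An offer to $j$ gets the stamp $r+\xi$, where $\xi$ has density $x_je^{-x_j\xi}/a_j$ on $[0,1)$.
2. Every job goes to the machine whose offer to it has the smallest stamp.
3. Every machine sequences its jobs by Smith's rule.

Let $X_{ij}$ indicate that $j$ goes to $i$. Let $T_{ij}$ be the stamp of the first offer of $i$ to $j$, with $T_{ij}=\infty$ if $x_{ij}=0$.

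In each round, a machine makes an offer to $j$ with probability exactly $a_j$. Given $P_{ir}$, this probability is an affine function of the indicator of $j\in P_{ir}$. Its slope is $\lambda_j=a_j/g_j$ if $g_j\ge a_j$, and $\lambda_j=(1-a_j)/(1-g_j)$ otherwise. Hence the offers to two distinct jobs $j,k$ in one round have covariance $-d_{jk}$, where

$$d_{jk}:=\lambda_j\lambda_kK_{jk}^2,\qquad 0\le d_{jk}\le a_ja_k.\tag{2.4}$$

The upper bound holds because $a_ja_k-d_{jk}$ is a probability.

**Lemma 2.2.** *For $j\in J_i$, the variable $T_{ij}$ is exponential with rate $x_{ij}$, and $\mathrm E[X_{ij}]=x_{ij}$. For any two distinct jobs $j,k$ and $s,t\ge0$,*

$$\Pr[T_{ij}>s,\ T_{ik}>t]\le e^{-x_{ij}s-x_{ik}t}.$$

*Proof.* The density of $T_{ij}$ at $r+\xi$ is $(1-a_j)^r x_je^{-x_j\xi}=x_je^{-x_j(r+\xi)}$. The variables $T_{1j},\dots,T_{mj}$ are independent and their rates sum to 1. So $T_{ij}$ is the smallest with probability $x_{ij}$.

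The event $T_{ij}>s$ says that no round contains an offer of $i$ to $j$ with stamp at most $s$. Given the set of jobs receiving offers in round $r$, that round passes this test with probability $1-\theta_rO_j$. Here $O_j$ indicates an offer to $j$, and $\theta_r\in[0,1]$ is a constant. The same holds for $k$ and $t$, and the two tests are conditionally independent. By (2.4) they are non-positively correlated. Multiplying over the independent rounds proves the inequality. ∎

For a fixed machine and $j\in J_i$, put

$$\gamma:=\frac{e-1}{e+1}=0.46211\ldots,\qquad u_j:=\frac{e^{x_j}-1}{e-1},\qquad c_j:=(1-u_j)\Big(1-\frac{u_j^2}4\Big)\Big(1-\frac{x_j-g_j}2\Big).$$

Both $u_j$ and $c_j$ lie in $[0,1]$, and $c_j$ is close to 1 when $x_j$ is small.

**Lemma 2.3.** *For distinct $j,k\in J_i$,*

$$\mathrm E[X_{ij}X_{ik}]\le x_jx_k-\gamma\,c_jc_kK_{jk}^2 .$$

*Proof.* Let $Y_j:=e^{-(1-x_j)T_{ij}}$, so that $\mathrm E[Y_j]=x_j$. Condition on $T_{ij}$ and $T_{ik}$, and apply Lemma 2.2 to each of the other machines. By (2.1) we obtain

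$$\mathrm E[X_{ij}X_{ik}]\le\mathrm E[Y_jY_k]=x_jx_k-\Delta,\qquad\Delta:=-\operatorname{Cov}(Y_j,Y_k).$$

We compute $\Delta$ by conditioning on which of the two jobs receive an offer from $i$ in round 0. Write $b_j:=e^{x_j-1}$ and note that

$$(1-a_j)b_j=e^{-1},\qquad a_jb_j=(1-e^{-1})u_j.\tag{2.5}$$

If $j$ receives an offer, the conditional mean of $Y_j$ is $(1-e^{-1})x_j/a_j$. If not, it is $b_jx_j$. By (2.5), the difference of these means is

$$D_j:=(1-e^{-1})(1-u_j)\,x_j/a_j .$$

If at least one of the two jobs receives an offer, then $Y_j$ and $Y_k$ are conditionally independent. With the remaining probability $(1-a_j)(1-a_k)-d_{jk}$ the process starts afresh, and the conditional covariance is $-b_jb_k\Delta$. The law of total covariance yields

$$\Delta=d_{jk}D_jD_k+(e^{-2}-d_{jk}b_jb_k)\,\Delta .$$

By (2.4), (2.5), and $\gamma=(1-e^{-1})^2/(1-e^{-2})$, we have

$$0<1-e^{-2}+d_{jk}b_jb_k\le(1-e^{-2})(1+\gamma u_ju_k).$$

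Consequently,

$$\Delta\ge\gamma K_{jk}^2\cdot\frac{(1-u_j)(1-u_k)}{1+\gamma u_ju_k}\cdot\frac{x_j\lambda_j}{a_j}\cdot\frac{x_k\lambda_k}{a_k}.$$

Since $\gamma\le\frac12$, we have $1+\gamma u_ju_k\le(1+u_j^2/4)(1+u_k^2/4)$. The reciprocal of $1+\gamma u_ju_k$ is thus at least $(1-u_j^2/4)(1-u_k^2/4)$.

It remains to show that $x_j\lambda_j/a_j\ge1-(x_j-g_j)/2$. If $g_j\ge a_j$, the left side is $x_j/g_j\ge1$. Otherwise we use $x/(e^x-1)\ge1-x/2$ and $x_j\le 1$ to get

$$\frac{x_j\lambda_j}{a_j}=\frac{x_j}{(e^{x_j}-1)(1-g_j)}\ge\Big(1-\frac{x_j}2\Big)(1+g_j)\ge1-\frac{x_j-g_j}2 .\qquad∎$$

## 3. The Performance Guarantee

From now on $\alpha:=80/61$. Lemma 2.3 becomes weaker as $x_j$ grows. On the other hand, a job cannot collide with itself, which saves $x_j^2p_j^2$ in the variance of the load. The next lemma shows that this saving covers the loss.

**Lemma 3.1.** *For every $j\in J_i$, we have $(2-\alpha)(1-c_j)x_j+\gamma c_j^2g_j^2\le x_j^2$.*

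*Proof.* Omit the index $j$ and put $v:=(1-u)(1-u^2/4)$. Then $1-c=1-v+v(x-g)/2$. Moreover, $\gamma c^2g^2\le vxg/2$, because $c\le v\le1$ and $g\le x$. As $2-\alpha<0.7$, the left side of the claim is at most $0.7(1-v)x+vx^2/2$. It therefore suffices to prove

$$0.7(1-v)\le x(1-v/2).$$

We have $1-v=u+(1-u)u^2/4\le17u/16$, so the left side is at most $0.75u$. For the right side, $v\le1-u$ gives $1-v/2\ge(1+u)/2$. The inequality $\ln(1+s)\ge2s/(2+s)$, valid for $s\ge 0$, gives

$$x=\ln\big(1+(e-1)u\big)\ge\frac{(e-1)u}{1+u}.$$

Hence the right side is at least $(e-1)u/2\ge0.85u$. ∎

The core of the analysis is a bound on the second moment of the load caused by an arbitrary set of jobs.

**Lemma 3.2.** *Fix a machine $i$ and a set $S\subseteq J_i$, and let*

$$\Lambda:=\sum_{j\in S}p_jX_{ij},\qquad V:=\sum_{j\in S}x_jp_j^2,\qquad M:=\sum_{j\in S}\int t\,y_j(t)\,dt .$$

*Then $\mathrm E[\Lambda^2]+V\le\alpha\,(2M+V)$.*

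*Proof.* All sums run over $S$, which we may assume is non-empty. A change of the time unit leaves $x$ and $K$ unchanged and scales both sides equally. So assume $\sum_jx_jp_j=1$.

We first write the saving from Lemma 2.3 as a squared norm. The function

$$F(s,t):=\sum_j\frac{c_j}{x_j}\,y_j(s)y_j(t)$$

satisfies $\iint F^2=\sum_{j,k}c_jc_kp_jp_kK_{jk}^2$, where the terms with $j=k$ are included. Lemma 2.3 and $\mathrm E[X_{ij}^2]=x_j$ thus give

$$\mathrm E[\Lambda^2]\le1+V-\gamma\iint F^2-\sum_jp_j^2\big(x_j^2-\gamma c_j^2g_j^2\big).\tag{3.1}$$

Next we bound the norm from below by means of a test function. Let $\beta:=2\alpha-2$, so that $\alpha-\beta=2-\alpha$, and define

$$h(t):=\begin{cases}2-\alpha,&t\le1/\alpha,\\ 1/t-\beta,&1/\alpha\le t\le1/\beta,\\ 0,&t\ge1/\beta.\end{cases}$$

Put

$$H:=\int_0^\infty t\,h(t)^2\,dt,\qquad Q_j:=\frac1{x_j}\iint y_j(s)y_j(t)\,h(\max\{s,t\})\,ds\,dt .$$

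Integrate the inequality $\gamma F^2\ge Fh-h^2/(4\gamma)$ over $s,t\ge0$, with $h$ evaluated at $\max\{s,t\}$. This yields

$$\gamma\iint F^2\ge\sum_jc_jQ_j-\frac H{2\gamma}.$$

Since $h\le2-\alpha$, we have $Q_j\le(2-\alpha)x_jp_j^2$. By Lemma 3.1, therefore, $(1-c_j)Q_j\le p_j^2(x_j^2-\gamma c_j^2g_j^2)$. Inserting this and the preceding display into (3.1), we get

$$\mathrm E[\Lambda^2]\le1+V-\sum_jQ_j+\frac H{2\gamma}.\tag{3.2}$$

We now compare $Q_j$ with the LP cost. Write $s^+:=\max\{s,0\}$. The definition of $h$ implies $0\le t\,(2-\alpha-h(t))\le(\alpha t-1)^+$, and (2.3) implies $\int_0^ty_j\le x_jt$. Hence

$$(2-\alpha)x_jp_j^2-Q_j=\frac2{x_j}\int y_j(t)\big(2-\alpha-h(t)\big)\int_0^ty_j(s)\,ds\,dt\le2\int y_j(t)(\alpha t-1)^+dt .$$

Sum over $j$, using $(\alpha t-1)^+=\alpha t-1+(1-\alpha t)^+$ and (2.2). The result is

$$(2-\alpha)V-\sum_jQ_j\le2\alpha M-2+2\int_0^\infty(1-\alpha t)^+dt=2\alpha M-2+\frac1\alpha .$$

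Let $z:=\beta/\alpha=2-2/\alpha=19/40$. Together with (3.2), the last inequality gives

$$\mathrm E[\Lambda^2]+V\le\alpha(2M+V)+\frac{H-\gamma z}{2\gamma}.$$

Finally,

$$H=\frac{(1-z)^2}2+\int_{1/\alpha}^{1/\beta}\Big(\frac1t-2\beta+\beta^2t\Big)dt=z-1-\ln z .$$

From $\ln(40/19)<0.74445$ we get $H<0.21945$. From $\gamma>0.4621$ we get $\gamma z>0.21949$. So $H<\gamma z$, and the lemma follows. ∎

**Theorem 3.3.** *Given a fractional schedule, Algorithm* DETERMINANTAL ROUNDING *assigns job $j$ to machine $i$ with probability $x_{ij}$, and its assignment does not depend on the weights. For all non-negative weights $w_{ij}$ and every machine $i$, the expected cost incurred on $i$ is at most $\frac{80}{61}Z_i$.*

*Proof.* Only the last claim needs an argument. Number the jobs of $J_i$ as $1,\dots,q$ so that the ratios $\sigma_j:=w_j/p_j$ are non-increasing, and set $\sigma_{q+1}:=0$. Let $\Lambda_k,V_k,M_k$ be the quantities of Lemma 3.2 for $S=\{1,\dots,k\}$. Under Smith's rule, the cost on $i$ is

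$$\sum_{j}\sigma_jp_jX_{ij}\sum_{\ell\le j}p_\ell X_{i\ell}=\frac12\sum_{k=1}^q(\sigma_k-\sigma_{k+1})\Big(\Lambda_k^2+\sum_{j\le k}p_j^2X_{ij}\Big).$$

Similarly, $Z_i=\frac12\sum_k(\sigma_k-\sigma_{k+1})(2M_k+V_k)$. Take expectations and apply Lemma 3.2 to each term. ∎

**Corollary 3.4.** *The optimum of an instance of $\mathrm R\,||\sum w_{ij}C_j$ is at most $80/61$ times the optimal value of* (LP).

**Remark 3.5.** Since the probabilities $x_{ij}$ are preserved, Theorem 3.3 remains true if non-negative assignment costs are added to both the objective and $Z_i$. This covers machines that only become available at a date $r_i$, which amounts to an assignment cost $w_{ij}r_i$.

## 4. Derandomization

As stated, the algorithm uses infinitely many rounds and real numbers. We replace it by a finite experiment and then apply the method of conditional probabilities. Call an assignment *admissible* if it uses only pairs with $x_{ij}>0$. Let $W$ be the largest cost of an admissible assignment under Smith's rule.

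**Lemma 4.1.** *Given a fractional schedule with rational data and a rational $\delta\in(0,1)$, a schedule of cost at most $\alpha Z+2\delta W$ can be found deterministically in time polynomial in the input size and $1/\delta$.*

*Proof.* Let $N:=\lceil2n/\delta\rceil$. Run only the rounds $r=0,\dots,N-1$. For $j\in J_i$, give the triple $(i,r,j)$ the *label* $\lfloor N\xi\rfloor$ if there is an offer with stamp $r+\xi$, and the label $\infty$ if there is none. Job $j$ takes the offer that is lexicographically smallest in round, label, and machine index. If it has no offer, it goes to the first machine with $x_{ij}>0$.

The choice of $j$ can differ from its choice in Section 2 in only two cases. Either $\min_iT_{ij}\ge N$, which has probability $e^{-N}\le1/N$, or the two smallest $T_{ij}$ are within $1/N$ of each other. By memorylessness, the second case also has probability at most $1/N$.

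Given whether $j\in P_{ir}$, the label has an explicit distribution on $N+1$ values. We replace it by a rational distribution within total variation distance $\delta/(nmN)$, which can be computed in polynomial time. The resulting assignment is always admissible. It can be coupled to agree with the original one with probability at least $1-2\delta$. By Theorem 3.3, its expected cost is at most $\alpha Z+2\delta W$.

Now fix the indicators of the events $j\in P_{ir}$ one at a time, and afterwards the labels. Each time, among the values of positive conditional probability, choose one that minimizes the conditional expected cost. This expectation never increases, so it only remains to compute it. The cost equals

$$\sum_i\Big(\sum_jw_{ij}p_{ij}X_{ij}+\sum_{j<k}\min\{w_{ij}p_{ik},\,w_{ik}p_{ij}\}X_{ij}X_{ik}\Big).\tag{4.1}$$

Thus we need the conditional joint distribution of the machines of two jobs $j$ and $k$.

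For disjoint sets $A$ and $B$, inclusion–exclusion gives

$$\Pr[A\subseteq P_{ir},\ B\cap P_{ir}=\emptyset]=(-1)^{|B|}\det(K-I_B)_{A\cup B},$$

where $I_B$ is the diagonal indicator matrix of $B$. In this formula, $K$ may be replaced by the diagonally similar rational matrix with entries $\int y_jy_k/(x_jp_j)$. For each $(i,r)$ we can therefore compute exactly the conditional distribution of the pair of labels of $j$ and $k$. These pairs remain independent over $(i,r)$ under our conditioning.

For each of the two jobs, specify the machine, round, and label of its winning offer, or specify that it has no offer. There are at most $(mN^2+1)^2$ such cases. Each imposes a separate condition on each pair of labels, so its probability is a product of at most $mN$ computable factors. Summing over the cases gives the required distribution. ∎

## 5. An Interval-Indexed LP

The size of (LP) is only pseudo-polynomial. As in [15], we pass to intervals of geometrically growing length. In our setting this merely restricts the set of fractional schedules, so the rounding needs no change.

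**Theorem 5.1.** *For every $\varepsilon>0$ there is a deterministic $(80/61+\varepsilon)$-approximation algorithm for $\mathrm R\,||\sum w_{ij}C_j$, the problem without release dates. Its running time is polynomial in the input size and $1/\varepsilon$. In particular, there is a deterministic polynomial-time 1.3115-approximation algorithm.*

*Proof.* We may assume that $1/\varepsilon$ is an integer. Let $U:=\sum_j\min_iw_{ij}p_{ij}$. Each minimum in (4.1) is at most the geometric mean of its two arguments, and hence at most $(w_{ij}p_{ij}+w_{ik}p_{ik})/2$. The cost of any assignment therefore lies between $\sum_{i,j}w_{ij}p_{ij}X_{ij}$ and $n$ times this sum. It follows that $U\le\mathrm{OPT}\le nU$. An optimal schedule uses no pair with $w_{ij}p_{ij}>nU$, and we require $x_{ij}=0$ for all such pairs. This ensures $W\le n^3\,\mathrm{OPT}$.

Put $\eta:=\varepsilon/4$. Cover $[0,\max_i\sum_jp_{ij})$ by $I_0:=[0,1)$ and the intervals $I_\ell:=[(1+\eta)^{\ell-1},(1+\eta)^\ell)$, of which polynomially many suffice. Minimize $Z$ over the fractional schedules that are constant on each of these intervals and vanish elsewhere. This is a linear program of polynomial size.

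To bound its value, take an optimal schedule without idle time and replace each of its indicator functions by its average on each interval. This preserves $x$ and (2.1)–(2.3). Nothing changes on $I_0$, because all start and completion times are integral. On any other interval, $\int t\,y_{ij}(t)\,dt$ grows by a factor of at most $1+\eta$. The optimal value thus satisfies $Z\le(1+\eta)\mathrm{OPT}$.

Lemma 4.1 with $\delta:=\varepsilon/(4n^3)$ now yields a schedule of cost at most

$$\alpha(1+\varepsilon/4)\,\mathrm{OPT}+(\varepsilon/2)\,\mathrm{OPT}\le(\alpha+\varepsilon)\,\mathrm{OPT}.$$

For the last claim take $\varepsilon=10^{-5}$, as $80/61=1.311475\ldots$ ∎

## 6. Concluding Remarks and Open Problems

The capacity constraints of a time-indexed LP make the overlap matrix of the jobs a determinantal kernel. This observation lowers the factor $3/2$ of independent rounding to $80/61$, with no clustering of jobs and no use of the weights.

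We do not know the integrality gap of (LP) for machine-dependent weights. When all Smith ratios are equal, Kalaitzis, Svensson, and Tarnawski [10] achieve $(1+\sqrt2)/2+\varepsilon$ with the configuration LP. How close to this value can a rounding procedure get if it must serve all weights at once?

The second question concerns release dates. Lemmas 2.1–2.3 remain valid when $y_{ij}$ is required to vanish before a date $r_{ij}$. The cost on a machine, however, is then no longer given by (4.1), because idle time enters. It is open how much determinantal offers can gain in that model.
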